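# Superefficient estimation of future conditional hazards from survivors' diffusion marker paths and a death count

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A time-homogeneous high-quality marker is known to permit estimation of future conditional hazards at the parametric rate when event times are recorded. We ask what remains possible when nothing is known about the individuals who die except their number. The marker is a scalar reflected diffusion with unknown smooth drift, unknown smooth hazard, and an initial density bounded above and away from zero. From the continuously observed paths of $n$ survivors and the death count, we estimate the future conditional hazard at rate $n^{-1/2}$. A Gaussian limit and confidence bands hold simultaneously over all marker values and any compact interval of positive horizons. Differences of future hazards require no death count and are estimated efficiently. The conditional survival function, in contrast, cannot be estimated at the parametric rate. If the hazard has $\beta$ derivatives and the drift has $\beta+1$, its minimax rate at an interior marker value is $n^{-(\beta+2)/(2\beta+5)}$, even with the overall survival probability known.

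*Some key words:* Dynamic prediction; Killed diffusion; Semiparametric efficiency; Sieve likelihood; Survivor bias.

## 1. INTRODUCTION

This paper studies whether deaths have to be observed in order to forecast them. We consider marker histories collected only from individuals who are alive at the end of an observation window. Such data arise when past records or stored samples are retrieved for people recruited later in life. The sample contains no event time and no marker value at death, so an occurrence-exposure estimator computed from it is zero. For a scalar diffusion marker we show that it nevertheless determines the future conditional hazard up to one additive constant, at the parametric rate for every positive horizon. The overall proportion surviving supplies the constant.

Two assumptions make this possible. The marker is of high quality, meaning that the hazard is a function of its current value, and it is a time-homogeneous Markov process. This framework is due to Nielsen (1999, 2000), who called nonparametric estimators with parametric rates superefficient. The closest work to ours is Bagkavos et al. (2025). They prove a functional limit theorem and construct confidence bands for the future hazard at a fixed marker value, over horizons inside the follow-up window. Their marker need not be a diffusion, but their estimator is built from the observed events. Sandqvist (2026) obtains consistency for multivariate, non-Markov covariates, again from observed events.

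Survivors are informative because selection acts unevenly over the window. Early on, their markers tend to move away from dangerous values, since these individuals have yet to live through the remaining time. The tendency fades as the window closes. Under the two assumptions, selection is the only possible source of this change over time.

Related ideas appear in several fields. The description of a conditioned Markov process goes back to Doob (1957). Nee et al. (1994) use a similar end effect to estimate extinction rates of birth-death models from the phylogenies of living species. Chan (2013) estimates the regression parameters of a log-linear mean survival model without follow-up, using covariates from incident and prevalent samples. Lalovic et al. (2026) develop survival-conditioned likelihood inference for parametric birth-death processes. Nickl & Seizilles (2025) treat a design opposite to ours, in which only the positions at death are seen and the killing rate is known. We know of no earlier result on rates or efficiency for a nonparametric future hazard estimated from survivors' paths.

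Our main observation is that these paths form an infinite-dimensional exponential family. Up to sign and a constant, the future hazard is the time derivative of its log-normalizer. This leads to a concave likelihood, to a limit theorem that also covers horizons beyond the window, and to a reversal of the usual order of difficulty between hazards and survival functions. Exponential families of processes are treated by Küchler & Sørensen (1997). Our use of a growing spline family follows Stone (1990), Barron & Sheu (1991) and Shen (1997), and the analytic estimates use the form method of Kato (1976).

## 2. MODEL FORMULATION

Individuals are independent and identically distributed, each with a cadlag marker process $X_i$ and a survival time $T_i$. The two structural assumptions are as follows.

**[A1]** (High-quality marker) For a bounded continuous function $\alpha\ge0$,
$$\mathrm{pr}(T_i>t\mid X_i)=\exp\Big[-\int_0^t\alpha\{X_i(s)\}\,ds\Big].$$

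**[A2]** (Time homogeneity) The marker is a time-homogeneous Markov process.

The continuation of the marker after death is only a notational device. The conditional survival function and the future conditional hazard,
$$S_x(t)=\mathrm{pr}\{T_i>s+t\mid X_i(s)=x,\ T_i>s\},\qquad h_x(t)=-\partial_t\log S_x(t),$$
do not depend on the landmark time $s$.

Fix $T>0$ and put $p=\mathrm{pr}(T_i>T)$. We observe $n$ independent paths $X_1,\ldots,X_n$ on $[0,T]$, drawn from the conditional law given $T_i>T$. Adding a constant to $\alpha$ does not change this law. The first result says that no other ambiguity affects the forecast.

**PROPOSITION 1.** *Consider models satisfying [A1] and [A2] on a compact metric space with a finite measure $\nu$ of full support. Suppose that, for each $t>0$,*
$$\mathrm{pr}\{X_i(t)\in dy,\ T_i>t\mid X_i(0)=x\}=q_t(x,y)\,\nu(dy)$$
*with $q_t$ positive and continuous. If two such models give the same law to a survivor's path, their future conditional hazards differ by a constant that depends on neither $x$ nor $t$. If they also have the same $p$, the constant is zero.*

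Time homogeneity cannot be omitted. Given any other hazard $\alpha_1$, reweight the survivors' law by $\exp[\int_0^T\alpha_1\{X(s)\}ds]$ and normalize. The result is a Markov marker, in general time-inhomogeneous, whose survivors under $\alpha_1$ have the original law.

For estimation we add the following assumptions.

**[A3]** The marker is a reflected diffusion on $[0,1]$,
$$dX(s)=b\{X(s)\}\,ds+dW(s)+dL^0(s)-dL^1(s),$$
where $W$ is a Brownian motion and the regulators $L^0,L^1$ increase only at $0$ and $1$, respectively.

**[A4]** The drift $b$ is twice continuously differentiable, and $\alpha$ is positive and continuously differentiable. The density $\mu$ of $X(0)$ is bounded above and away from zero. All three are unknown.

**[A5]** An estimator $\hat p$, independent of the observed paths, satisfies $n^{1/2}\log(\hat p/p)\to N(0,v)$ in distribution for some $v\ge0$.

Assumption [A5] holds with $v=0$ if $p$ is known. If $d$ deaths are counted while collecting $n$ survivors, it holds for $\hat p=n/(n+d)$ with $v=1-p$.

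The unit diffusion coefficient in [A3] is a normalization. An unknown positive coefficient $\sigma\in C^3[0,1]$ is determined by the quadratic variation of any path that touches both endpoints. The sample contains such a path except with exponentially small probability. The transformation $x\mapsto\int_0^x dz/\sigma(z)$ and a change of units then give [A3].

Define a number $c$ and a pair of functions $\theta=(\eta,g)$ by
$$c=\int_0^1(\alpha+b^2/2),\qquad g''=2c-2\alpha-b^2,\qquad g'(0)=g'(1)=\int_0^1g=0,\qquad \eta=b-g'. \tag{1}$$
Let $\Theta$ be the space of pairs $u=(\xi,\gamma)$ of continuous functions on $[0,1]$ with $\int\gamma=0$. Write $\mathbb W_x$ for the law of, and expectation under, reflected Brownian motion started at $x$. The process $U=X-X(0)-L^0+L^1$ is a Brownian motion under $\mathbb W_x$. It is observable, because each regulator is half the occupation density at its endpoint. For $u\in\Theta$ put
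$$Y_t(u)=\int_0^t\xi\{X(s)\}\,dU(s)+\gamma\{X(t)\},\qquad \Psi_u(t,x)=\log\mathbb W_x\,e^{Y_t(u)},$$
and $m_u(x)=\exp\{\gamma(x)-\Psi_u(T,x)\}$. The initial density among survivors is $\rho(x)=\mu(x)S_x(T)/p$.

**PROPOSITION 2.** *Under [A1]–[A4], a survivor's path given $X(0)=x$ has density $\exp\{Y_T(\theta)-\Psi_\theta(T,x)\}$ with respect to $\mathbb W_x$. Moreover, for all $t>0$,*
$$\log S_x(t)=\Psi_\theta(t,x)-g(x)-ct,\qquad h_x(t)=c-\partial_t\Psi_\theta(t,x), \tag{2}$$
*and*
$$c=-T^{-1}\log\Big(p\int_0^1m_\theta\,\rho\Big). \tag{3}$$

The original parameters are recovered by
$$b=\eta+g',\qquad \alpha=c-g''/2-b^2/2,\qquad \mu(x)=p\rho(x)/S_x(T). \tag{4}$$

Let $\Theta_K\subset\Theta$ consist of the pairs that are linear between the knots $0,1/K,\ldots,1$. Its dimension is $2K+1$.

**[A6]** The number $K=K_n$ satisfies $K/n^{1/4}\to\infty$ and $K/n^{1/3}\to0$.

Write $\mathbb P_n$ for the average over the $n$ paths. A function of a single marker value is evaluated at $X_i(0)$ in this average. Let $\hat\theta=(\hat\eta,\hat g)$ maximize the concave function
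$$\ell_n(\vartheta)=\mathbb P_n\{Y_T(\vartheta)-\Psi_\vartheta(T,\cdot)\}$$
over $\Theta_K$, with $\hat\theta=0$ if no maximizer exists. The estimator is
$$\hat h_x(t)=\hat c-\partial_t\Psi_{\hat\theta}(t,x),\qquad \hat c=-T^{-1}\log(\hat p\,\mathbb P_nm_{\hat\theta}). \tag{5}$$

The function $e^{\Psi_u}$ solves a linear parabolic equation in one space variable, given in Section A.3. The stochastic integral is also explicit. For Lipschitz $\xi$, Itô's formula gives
$$\int_0^T\xi(X)\,dU=\int_{X(0)}^{X(T)}\xi(z)\,dz-\frac12\int_0^T\xi'(X)\,ds-\xi(0)L^0(T)+\xi(1)L^1(T). \tag{6}$$
Thus (5) uses only the first and last marker values, the time spent between neighbouring knots, and the two regulators.

## 3. ASYMPTOTIC THEORY

Formula (2) explains the results of this section. The function $g$ is informed by one terminal value per individual, so estimating $g(x)$ resembles estimating a density at a point. For $t>0$, however, $\Psi_\theta(t,x)$ depends on $\eta$ and $g$ only through averages. The survival function contains the difficult term $g(x)$, and differentiation in $t$ removes it.

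Fix $0<t_0<t_1<\infty$, where $t_1$ may exceed $T$, and let $\mathcal D=[t_0,t_1]\times[0,1]$. Write $D$ for differentiation in the parameter. Define
$$I(u_1,u_2)=\int_0^1D^2\Psi_\theta[u_1,u_2](T,z)\,\rho(z)\,dz,$$
$$\Lambda u(t,x)=-\partial_tD\Psi_\theta[u](t,x)-\frac1T\int_0^1\{\gamma(z)-D\Psi_\theta[u](T,z)\}\,\mu(z)\,dz,$$
and $\tau^2=T^{-2}(v+\int\mu^2/\rho-1)$. Let $\mathcal H$ be the $L^2$ completion of $\Theta$. Lemma A2 shows that the information $I$ is an inner product on $\mathcal H$, equivalent to the $L^2$ inner product. Let $f_1,f_2,\ldots$ be an $I$-orthonormal basis, and let $V_0,V_1,\ldots$ be independent standard normal variables.

**THEOREM 1.** *Under [A1]–[A6],*
$$n^{1/2}(\hat h-h)\to\mathbb G=\tau V_0+\sum_{j\ge1}V_j\,\Lambda f_j$$
*in distribution in $C(\mathcal D)$. For $(t,x),(t',y)\in\mathcal D$, the difference $\hat h_x(t)-\hat h_y(t')$ does not involve $\hat p$ and is a regular, asymptotically efficient estimator of $h_x(t)-h_y(t')$. If $p$ is known and $\hat p=p$, then $\hat h_x(t)$ is itself regular and efficient.*

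Efficiency here refers to the experiment in which only survivors' paths are seen. Section 5 compares that experiment with complete follow-up.

Integrating $\hat h$ estimates $S_x(t)/S_x(t_0)$ at rate $n^{-1/2}$. The next theorem shows that this rate is lost when $t_0=0$. For an integer $\beta\ge1$ and $Q\ge2$, let $\mathcal C(\beta,Q)$ be the class of models satisfying [A1]–[A4] and
$$\|\alpha\|_{C^\beta}\le Q,\qquad \|b\|_{C^{\beta+1}}\le Q,\qquad \alpha\ge1/Q,\qquad 1/Q\le\mu\le Q.$$
The norm of $C^k$ is the largest supremum norm of a derivative of order at most $k$.

**THEOREM 2.** *Fix $x\in(0,1)$ and $t>0$, and suppose that $p$ is known. Let $(\psi,r_n)$ be either*
$$\big(S_x(t),\ n^{-(\beta+2)/(2\beta+5)}\big)\qquad\text{or}\qquad\big(\alpha(x),\ n^{-\beta/(2\beta+5)}\big).$$
*There is an estimator $\tilde\psi$ with $\tilde\psi-\psi=O_P(r_n)$ uniformly over $\mathcal C(\beta,Q)$. Conversely, for some $a>0$,*
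$$\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{\mathcal C(\beta,Q)}\mathrm{pr}(|\tilde\psi-\psi|\ge ar_n)>0,$$
*where the infimum is over all estimators based on $p$ and the $n$ paths.*

The slower rate for $S_x(t)$ is caused by the missing records. With complete follow-up and $t<T$, take the individuals who reach $x$ alive before time $T-t$, and count those who live for a further time $t$. By the strong Markov property, this binomial proportion estimates $S_x(t)$ at the parametric rate. Losing the records of the dead therefore slows the rate for the survival function, while the future hazard keeps the rate $n^{-1/2}$.

## 4. CONFIDENCE BANDS

The limit in Theorem 1 can be simulated without refitting the model. Put $\hat w=m_{\hat\theta}/\mathbb P_nm_{\hat\theta}$, which estimates $w=\mu/\rho$. On $\Theta_K$ define
$$\hat I(u_1,u_2)=\mathbb P_nD^2\Psi_{\hat\theta}[u_1,u_2](T,\cdot),$$
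$$\hat\Lambda u(t,x)=-\partial_tD\Psi_{\hat\theta}[u](t,x)-T^{-1}\mathbb P_n\big(\hat w\{\gamma-D\Psi_{\hat\theta}[u](T,\cdot)\}\big).$$
Let $\hat v\ge0$ be consistent for $v$, and put $\hat\tau^2=T^{-2}(\hat v+\mathbb P_n\hat w^2-1)$. Choose an $\hat I$-orthonormal basis $\hat e_1,\ldots,\hat e_{2K+1}$ of $\Theta_K$. With the $V_j$ independent of the data, set
$$\mathbb G^*=\hat\tau V_0+\sum_{j=1}^{2K+1}V_j\,\hat\Lambda\hat e_j.$$

**THEOREM 3.** *Under [A1]–[A6], the conditional law of $\sup_{\mathcal D}|\mathbb G^*|$ given the data converges in probability, in Kolmogorov distance, to the law of $\sup_{\mathcal D}|\mathbb G|$. If $\hat z$ is its conditional $(1-a)$-quantile, where $0<a<1$, then*
$$\mathrm{pr}\big\{|\hat h_x(t)-h_x(t)|\le n^{-1/2}\hat z\ \text{ for all }(t,x)\in\mathcal D\big\}\to1-a.$$

The band covers all marker values at once, including the endpoints.

## 5. NUMERICAL EXAMPLE

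The variance is explicit when $b=0$, $\alpha\equiv c$, $\mu\equiv1$ and $p$ is known. Then $\theta=0$. Put $\lambda_k=k^2\pi^2/2$, and let $\gamma_k$ be the coefficient of $\gamma$ on $\sqrt2\cos(k\pi x)$. Eliminating $\xi$ from the information form (A4) below leaves information $J(\lambda_kT)$ for $\gamma_k$, where
$$J(y)=1-e^{-2y}-2(1-e^{-y})^2/y.$$
Since $\Lambda u(t,x)=\sum_k\lambda_k\gamma_ke^{-\lambda_kt}\sqrt2\cos(k\pi x)$, we obtain
$$\mathrm{var}\{\mathbb G(t,x)\}=\sum_{k\ge1}\frac{2\lambda_k^2e^{-2\lambda_kt}\cos^2(k\pi x)}{J(\lambda_kT)}.$$

By (4), the $k$th cosine coefficient of $\alpha$ is $\lambda_k\gamma_k$ to first order. The survivors therefore carry information $nJ(\lambda_kT)/\lambda_k^2$ about it. Complete follow-up of the corresponding cohort of size $n/p$ carries information $n(e^{cT}-1)/c^2$. Table 1 gives the ratio.

*Table 1. Information in the survivors' paths relative to complete follow-up*

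| | $\lambda_kT=0.5$ | $\lambda_kT=1$ | $\lambda_kT=2$ | $\lambda_kT=5$ |
|---|---|---|---|---|
| $p=0.9$ | 0.005 | 0.007 | 0.006 | 0.002 |
| $p=0.5$ | 0.025 | 0.031 | 0.028 | 0.012 |
| $p=0.2$ | 0.033 | 0.042 | 0.038 | 0.016 |

In this example the survivors retain at most a few per cent of the information. The parametric rate is thus of practical interest mainly for large cohorts with substantial mortality.

## 6. CONCLUSION

The two assumptions that make future hazards superefficient also make individual death records unnecessary for that rate, at least for a scalar reflected diffusion. The survivors' paths determine every comparison between future hazards, and the overall survival probability fixes their level.

The method relies heavily on time homogeneity, since a trend in the marker dynamics can be mistaken for selection by mortality. It also assumes continuous, error-free measurement, and we have not studied its finite-sample behaviour. Proposition 1 covers multivariate and jump markers with positive continuous transition densities, but rates for those cases are not established here.

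## SUPPLEMENTARY MATERIAL

### A.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $t>0$, $r\ge0$ and $t+r<T$. Among survivors, the density of $X(T-r)$ at $y$, given $X(T-t-r)=x$, is
$$q_t(x,y)\,S_y(r)/S_x(t+r).$$
This function is continuous and the conditioning variable has a positive density. Hence the survivors' law determines it for all $x,y$.

Mark the second model with a bar and put $R_t(x)=\bar S_x(t)/S_x(t)$. Taking $r=0$ gives $\bar q_t(x,y)=R_t(x)q_t(x,y)$. Taking $r>0$ then gives
$$R_t(x)R_r(y)=R_{t+r}(x)\qquad\text{for all }x,y.$$
Thus $R_r$ does not depend on the marker value. It is continuous and multiplicative in $r$, so $R_r=e^{-ar}$ for some $a$. The Chapman–Kolmogorov equation extends $\bar q_t=e^{-at}q_t$ to all $t>0$, whence $\bar h=h+a$. Finally, $1/p$ is the mean of $1/S_{X(0)}(T)$ among survivors, so $\bar p=e^{-aT}p$. □

*Proof of Proposition 2.* By Girsanov's theorem and [A1], the law of the path on $[0,t]$, restricted to $\{T_i>t\}$, has $\mathbb W_x$-density
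$$\exp\Big\{\int_0^tb(X)\,dU-\int_0^t(\alpha+b^2/2)(X)\,ds\Big\}. \tag{A1}$$
Since $g'$ vanishes at the endpoints, Itô's formula and (1) give
$$g\{X(t)\}-g(x)=\int_0^tg'(X)\,dU+ct-\int_0^t(\alpha+b^2/2)(X)\,ds.$$
So (A1) equals $\exp\{Y_t(\theta)-g(x)-ct\}$. Integration gives (2), and normalization at $t=T$ gives the stated density. Also $m_\theta(x)=e^{-cT}/S_x(T)$, so $\int m_\theta\rho=e^{-cT}/p$. This is (3), and it shows that $w=m_\theta/\int m_\theta\rho$. □

We shall use the following converse. Take $\eta\in C^2$, $g\in C^3$ with $g'(0)=g'(1)=\int g=0$, a density $\rho$ bounded above and away from zero, and $p\in(0,1)$. Define $c$ by (3), $S$ by (2), and $(b,\alpha,\mu)$ by (4). Then (1) holds and $\int\mu=1$. If $\alpha>0$, this is a model satisfying [A1]–[A4] with the prescribed $\theta$, $\rho$ and $p$.

### A.2. Notation and outline of the proof of Theorem 1

For $u=(\xi,\gamma)$ write
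$$\|u\|^2=\|\xi\|_2^2+\|\gamma\|_2^2,\qquad \|u\|_*=\|\xi\|_2+\|\gamma\|_\infty.$$
For a function $f$ on $\mathcal D$, let $|f|_{\mathcal D}=\max_{i\le2,\,j\le1}\sup_{\mathcal D}|\partial_t^i\partial_x^jf|$. In applying bounds in this norm we enlarge $[t_0,t_1]$, if necessary, to contain $T$.

Every model satisfying [A1]–[A4] belongs to some $\mathcal C(1,Q)$. The constants $C$ and the stochastic bounds in Section A.3 are uniform over this class.

Let $\kappa_n=O_P(n^{-1/2})$ be the Kolmogorov distance between the empirical law of the $X_i(0)$ and $\rho$. For every absolutely continuous $f$, including a random one, integration by parts gives
$$\Big|\mathbb P_nf-\int f\rho\Big|\le\kappa_n\|f'\|_1. \tag{A2}$$
The score in direction $u$ is $s(u)=Y_T(u)-D\Psi_\theta[u]\{T,X(0)\}$. By Proposition 2 and the usual exponential family identities, under the survivors' law,
$$E\{s(u)\mid X(0)\}=0,\qquad E\{s(u_1)s(u_2)\}=I(u_1,u_2).$$

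Lemma A1 shows that $\Psi$ is smooth in the parameter, and Lemma A2 bounds the information from below. Lemma A3 combines them to linearize $\hat\theta$. Theorem 1 then follows from the central limit theorem in a Hilbert space.

### A.3. Preliminary results

**LEMMA A1.** *The map $\vartheta\mapsto\Psi_\vartheta$ is smooth from $(\Theta,\|\cdot\|_*)$ to the norm $|\cdot|_{\mathcal D}$. For each $R$ there is a constant $C$ such that, whenever $\|\vartheta\|_*\le R$,*
$$|\Psi_\vartheta|_{\mathcal D}\le C,\qquad |D\Psi_\vartheta[u_1]|_{\mathcal D}\le C\|u_1\|,\qquad |D^2\Psi_\vartheta[u_1,u_2]|_{\mathcal D}\le C\|u_1\|\|u_2\|,$$
$$|D^3\Psi_\vartheta[u_1,u_2,u_3]|_{\mathcal D}\le C\|u_1\|_*\|u_2\|\|u_3\|.$$
*All these functions are real analytic in $t>0$.*

*Proof.* In this proof $(\eta,g)$ denotes a generic parameter. Let $\mathcal V$ be the complex Sobolev space $H^1[0,1]$ and $\mathcal V^*$ its antidual. Since $\mathcal V\subset L^\infty$, we have $L^1\subset\mathcal V^*$. For complex $\eta$ with $\|\eta\|_2<R+1$, define $A_\eta:\mathcal V\to\mathcal V^*$ by
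$$\langle A_\eta f,k\rangle=-\frac12\int f'\bar k'+\int(\eta f'+\eta^2f/2)\,\bar k.$$
This operator is a continuous quadratic polynomial in $\eta\in L^2$.

The inequality $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ and Young's inequality give, for every $\epsilon>0$,
$$\Big|\int(\eta f'+\eta^2f/2)\bar f\Big|\le\epsilon\|f'\|_2^2+C_{\epsilon,R}\|f\|_2^2.$$
Hence there is $\omega=\omega(R)$ such that, for $\lambda=\omega+re^{i\phi}$ with $r\ge0$ and $|\phi|\le3\pi/4$,
$$\mathrm{Re}\{e^{-i\phi/2}\langle(\lambda-A_\eta)f,f\rangle\}\ge C^{-1}(\|f\|_{\mathcal V}^2+r\|f\|_2^2). \tag{A3}$$
By the Lax–Milgram theorem, $(\lambda-A_\eta)^{-1}:\mathcal V^*\to\mathcal V$ exists and is uniformly bounded. As the inverse of a polynomial, it is holomorphic in $\eta$.

For $k\in L^1$, the function $f=(\lambda-A_\eta)^{-1}k$ satisfies
$$f''=2(\lambda f-k-\eta f')-\eta^2f\in L^1,\qquad f'(0)=f'(1)=0.$$
Thus $f$ is holomorphic in $(\eta,k)$ with values in $W^{2,1}\subset C^1[0,1]$, and $\|f\|_{C^1}\le C(1+|\lambda|)\|k\|_1$. Integrate upwards along the contour $\Gamma=\{\omega+re^{\pm3\pi i/4}:r\ge0\}$ to define
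$$G(t,\eta,k)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda-A_\eta)^{-1}k\,d\lambda,\qquad|\arg t|<\pi/4.$$
The integrand decays exponentially. So $G$ is jointly holomorphic with values in $C^1[0,1]$, and its norm is at most $C\|k\|_1$ for $t$ in a compact subset of the sector.

By (A3), $G(t,\eta,\cdot)$ is the analytic semigroup on $L^2$ generated by $A_\eta$ (Kato, 1976, Ch. IX). For real continuous $\eta$ and $k$ it is therefore a classical solution of
$$\partial_tG=\tfrac12G''+\eta G'+\tfrac12\eta^2G$$
with Neumann boundary conditions, and it tends to $k$ in $L^2$ as $t\downarrow0$. Itô's formula yields
$$G(t+\epsilon,\eta,k)(x)=\mathbb W_x\big[e^{\int_0^t\eta(X)dU}\,G(\epsilon,\eta,k)\{X(t)\}\big].$$
Let $\epsilon\downarrow0$, using the Cauchy–Schwarz inequality and the bounded density of $X(t)$. With $k=e^g$ this gives $G(t,\eta,e^g)=e^{\Psi_\vartheta(t,\cdot)}$, which is at least $e^{-R}$ by Jensen's inequality.

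It follows that $\log G$ is holomorphic and bounded in $C^1[0,1]$ on complex balls of a fixed radius in $\mathbb C\times L^2\times L^1$, centred at the points $(t,\eta,e^g)$ with $t\in[t_0,t_1]$ and $\|\vartheta\|_*\le R$. Cauchy's inequalities bound its derivatives of each order at these points.

The first three derivatives of $(\eta,g)\mapsto(\eta,e^g)$ are
$$(\xi_1,e^g\gamma_1),\qquad(0,e^g\gamma_1\gamma_2),\qquad(0,e^g\gamma_1\gamma_2\gamma_3).$$
Their $L^2\times L^1$ norms are at most $C\|u_1\|$, $C\|u_1\|\|u_2\|$ and $C\|u_1\|_*\|u_2\|\|u_3\|$. The chain rule completes the proof. □

**LEMMA A2.** *For all $u\in\Theta$, $C^{-1}\|u\|^2\le I(u,u)\le C\|u\|^2$.*

*Proof.* The upper bound follows from Lemma A1. For the lower bound, let $\mathbb W=\int_0^1\mathbb W_x\,dx$ be the law of stationary reflected Brownian motion, with semigroup $P_t$. Expand
$$\xi(z)=\sum_{k\ge1}\xi_k\sqrt2\sin(k\pi z),\qquad\gamma(z)=\sum_{k\ge1}\gamma_k\sqrt2\cos(k\pi z).$$
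Under $\mathbb W$,
$$\gamma\{X(T)\}=P_T\gamma\{X(0)\}+\int_0^T(P_{T-r}\gamma)'\{X(r)\}\,dU(r),$$
first for finite sums and then by $L^2$ approximation. The Itô isometry gives
$$\mathbb W\big[\mathrm{var}_{\mathbb W}\{Y_T(u)\mid X(0)\}\big]=\sum_{k\ge1}\int_0^T(\xi_k-k\pi\gamma_ke^{-\lambda_kr})^2\,dr. \tag{A4}$$
Each summand is a positive definite quadratic form in $(\xi_k,\gamma_k)$, and its matrix tends to $\mathrm{diag}(T,1)$ as $k\to\infty$. Since $s(u)-Y_T(u)$ is a function of $X(0)$, we conclude that $\mathbb W\{s(u)^2\}\ge c_0\|u\|^2$ for some $c_0=c_0(T)>0$.

We transfer this bound to the survivors' law. For $M\ge1$ let $\Omega_M=\{L^0(T)+L^1(T)\le M\}$. Itô's formula for $(z-1/2)^2$ gives $\mathbb W_x\{L^0(T)+L^1(T)\}\le T+1/4$. Hence $\sup_x\mathbb W_x(\Omega_M^c)\le C/M$.

The law $\mathbb W$ and the event $\Omega_M$ are invariant under time reversal, so
$$\mathbb W[\gamma\{X(T)\}^2;\Omega_M^c]=\mathbb W[\gamma\{X(0)\}^2;\Omega_M^c]\le C\|\gamma\|_2^2/M.$$
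The transition density at time $r\le T$ is at most $Cr^{-1/2}$. The Burkholder–Davis–Gundy inequality and the Markov property therefore give
$$\mathbb W\Big\{\int_0^T\xi(X)\,dU\Big\}^4\le C\Big\{\sup_x\mathbb W_x\int_0^T\xi(X)^2\,dr\Big\}^2\le C\|\xi\|_2^4.$$
The remaining term of $s(u)$ is bounded by $C\|u\|$. Combining these bounds with the Cauchy–Schwarz inequality,
$$\mathbb W\{s(u)^2;\Omega_M^c\}\le CM^{-1/2}\|u\|^2.$$
Fix $M$ so that the right side is at most $c_0\|u\|^2/2$.

The $\mathbb W$-density of a survivor's path is $\mu\{X(0)\}/p$ times (A1) at $t=T$. By (6) with $\xi=b$, it is at least some $c_M>0$ on $\Omega_M$. Therefore $I(u,u)\ge c_Mc_0\|u\|^2/2$. □

Let $e_1,\ldots,e_{2K+1}$ be an $I$-orthonormal basis of $\Theta_K$, and put $\Delta_n=\sum_j\{\mathbb P_ns(e_j)\}e_j$.

**LEMMA A3.** *Under [A1]–[A4] and [A6], a maximizer of $\ell_n$ exists with probability tending to one, and*
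$$\|\hat\theta-\theta-\Delta_n\|=o_P(n^{-1/2}),\qquad\|\hat\theta-\theta\|^2=O_P(K/n),\qquad\|\hat\theta-\theta\|_*+\|\hat g'-g'\|_2=o_P(1).$$
*For any nonrandom bounded linear functionals $F_n$ on $\mathcal H$,*
$$F_n(\hat\theta-\theta)=O_P(n^{-1/2}\|F_n\|). \tag{A5}$$

*Proof.* Let $\theta_K=(\eta_K,g_K)$ be the linear interpolant of $\theta$, with $g_K$ recentred to have integral zero. Then $\|\theta_K-\theta\|_*\le CK^{-2}$ and $\|g_K'-g'\|_2\le C/K$. On $\Theta_K$ we have the inverse inequalities
$$\|u\|_*\le CK^{1/2}\|u\|,\qquad\|\gamma'\|_2\le CK\|u\|.$$
Also $\mathbb P_ns(u)=I(\Delta_n,u)$ for $u\in\Theta_K$, and $E\,I(\Delta_n,\Delta_n)=(2K+1)/n$.

Put $\delta_n=M(K/n)^{1/2}$ for a fixed $M\ge1$. Consider $\vartheta=\theta_K+\zeta$, where $\zeta\in\Theta_K$ and $\|\zeta\|\le\delta_n$. Then $\|\vartheta-\theta\|\le C\delta_n$ and $\|\vartheta-\theta\|_*\le CK^{1/2}\delta_n\to0$. We have
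$$D\ell_n(\vartheta)[u]=\mathbb P_ns(u)-\mathbb P_n(D\Psi_\vartheta-D\Psi_\theta)[u](T,\cdot).$$
Expand the last term at $\theta$ by Lemma A1, and use (A2) to replace $\mathbb P_nD^2\Psi_\theta$ by $I$. Uniformly in $\zeta$ and $u\in\Theta_K$, this gives
$$|D\ell_n(\theta_K+\zeta)[u]-I(\Delta_n-\zeta,u)|\le\epsilon_n\|u\|, \tag{A6}$$
where $\epsilon_n=C(K^{-2}+\kappa_n\delta_n+K^{1/2}\delta_n^2)$. By [A6], $\epsilon_n=o_P(n^{-1/2})$.

On the sphere $\|\zeta\|=\delta_n$, Lemma A2 and inequality (A6) imply
$$D\ell_n(\theta_K+\zeta)[\zeta]\le\delta_n(C\|\Delta_n\|+\epsilon_n-C^{-1}\delta_n).$$
For large $M$ and $n$ this is negative with probability arbitrarily close to one. By concavity, a maximizer then exists and every maximizer lies inside the sphere. This gives the second assertion, and the inverse inequalities give the third, since $K\delta_n\to0$.

At $\hat\zeta=\hat\theta-\theta_K$ the gradient vanishes. Taking $u=\Delta_n-\hat\zeta$ in (A6) gives $\|\hat\zeta-\Delta_n\|\le C\epsilon_n$, which proves the first assertion. Finally,
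$$E\{F_n(\Delta_n)^2\}=n^{-1}\sum_jF_n(e_j)^2\le C\|F_n\|^2/n,$$
and (A5) follows. □

### A.4. Proof of Theorem 1

*Linearization.* Write $u=(\xi,\gamma)=\hat\theta-\theta$, so that $\|u\|^2=o_P(n^{-1/2})$. By Lemma A1, uniformly on $[0,1]$,
$$\log(m_{\hat\theta}/m_\theta)=\gamma-D\Psi_\theta[u](T,\cdot)+O_P(\|u\|^2).$$
This function tends uniformly to zero in probability. Exponentiating and integrating against $w\rho=\mu$ gives
$$\frac{\int m_{\hat\theta}\rho}{\int m_\theta\rho}=1+\int\{\gamma-D\Psi_\theta[u](T,\cdot)\}\mu+O_P(\|u\|^2).$$
The integral on the right is $O_P(n^{-1/2})$ by (A5).

Lemmas A1 and A3 give $\|(m_{\hat\theta}-m_\theta)'\|_1=o_P(1)$. Hence, by (A2),
$$\mathbb P_n(m_{\hat\theta}-m_\theta)=\int(m_{\hat\theta}-m_\theta)\rho+o_P(n^{-1/2}).$$
Comparing (3) and (5), we obtain
$$\hat c-c=-\frac1T\Big[\log\frac{\hat p}{p}+\mathbb P_n(w-1)+\int\{\gamma-D\Psi_\theta[u](T,\cdot)\}\mu\Big]+o_P(n^{-1/2}). \tag{A7}$$
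Now expand $\partial_t\Psi_{\hat\theta}$ by Lemma A1 and replace $u$ by $\Delta_n$ using Lemma A3. Uniformly on $\mathcal D$,
$$\hat h-h=\Lambda\Delta_n-T^{-1}\{\mathbb P_n(w-1)+\log(\hat p/p)\}+o_P(n^{-1/2}). \tag{A8}$$

*Weak convergence.* Let $\mathcal S$ be the Hilbert space of functions on $\mathcal D$ with $\partial_t^i\partial_x^jf\in L^2$ for $i,j\le1$. It embeds continuously in $C(\mathcal D)$. Suppose that a linear map $B$ on $\mathcal H$, or on a closed subspace, satisfies $\sup_{\mathcal D}|\partial_t^i\partial_x^jBu|\le a\|u\|$ for $i,j\le1$. Apply Parseval's identity at each point of $\mathcal D$ and integrate. This shows that the Hilbert–Schmidt norm of $B$, as a map into $\mathcal S$, satisfies
$$\|B\|_{\mathrm{HS}}\le Ca. \tag{A9}$$
In particular, $\Lambda$ is Hilbert–Schmidt by Lemma A1.

Extend $s$ to $(\mathcal H,I)$ by isometry and put $\varphi=\sum_js(f_j)\Lambda f_j$. This is a centred, square-integrable random element of $\mathcal S$. It does not depend on the basis, and it is uncorrelated with functions of $X(0)$. Let $\Pi_K$ be the $I$-orthogonal projection onto $\Theta_K$. Since $\Pi_K$ converges strongly to the identity,
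$$nE\|\Lambda\Delta_n-\mathbb P_n\varphi\|_{\mathcal S}^2=\|\Lambda(1-\Pi_K)\|_{\mathrm{HS}}^2\to0. \tag{A10}$$
The central limit theorem for independent, identically distributed, square-integrable elements of a separable Hilbert space applies to
$$\varphi_0=\varphi-T^{-1}[w\{X(0)\}-1].$$
Together with (A8) and Assumption [A5], it gives the stated limit.

*Efficiency.* Let $u=(\xi,\gamma)\in\Theta$ be smooth with $\gamma'(0)=\gamma'(1)=0$, and let $f$ be bounded with $\int f\rho=0$. For small $|\epsilon|$, the converse in Section A.1 gives a model with parameters $\theta+\epsilon u$, $\rho(1+\epsilon f)$ and unchanged $p$. This submodel is differentiable in quadratic mean, with score $s(u)+f\{X(0)\}$. By (2) and (3), the derivative of $h_x(t)$ along it is
$$\Lambda u(t,x)-T^{-1}\int fw\rho=E\big(\varphi_0(t,x)\,[s(u)+f\{X(0)\}]\big).$$
These directions $u$ are dense in $\mathcal H$, so $\varphi_0(t,x)$ lies in the closed span of the scores. It is therefore the efficient influence function when $p$ is known.

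An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). For differences, $c$ cancels, and the same argument applies whether or not $p$ is known. □

### A.5. Proof of Theorem 2

*Upper bounds.* Put $\varepsilon=n^{-1/(2\beta+5)}$. Let $k$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\beta+1$. With $k_\varepsilon=\varepsilon^{-1}k(\cdot/\varepsilon)$, define $\tilde g=k_\varepsilon*\hat g$ and $\tilde\eta=k_\varepsilon*\hat\eta$ near $x$.

By (1), $g$ is bounded in $C^{\beta+2}$ and $\eta$ in $C^{\beta+1}$, uniformly over the class. The functional $\gamma\mapsto(k_\varepsilon*\gamma)^{(j)}(x)$ has norm $O(\varepsilon^{-j-1/2})$ on $L^2$, and $n^{-1/2}=\varepsilon^{\beta+5/2}$. Hence (A5) and Taylor's theorem give
$$\tilde g^{(j)}(x)-g^{(j)}(x)=O_P(\varepsilon^{\beta+2-j})\quad(j=0,1,2),\qquad\tilde\eta(x)-\eta(x)=O_P(\varepsilon^{\beta+1}).$$
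Moreover, $\hat c-c$ and $\Psi_{\hat\theta}(t,x)-\Psi_\theta(t,x)$ are $O_P(n^{-1/2})$, by (A7) with $\hat p=p$, Lemma A1 and (A5). All these bounds are uniform over the class. In view of (2) and (4), the rates are attained by
$$\tilde S_x(t)=\exp\{\Psi_{\hat\theta}(t,x)-\tilde g(x)-\hat ct\},\qquad\tilde\alpha(x)=\hat c-\tfrac12\tilde g''(x)-\tfrac12\{\tilde\eta(x)+\tilde g'(x)\}^2.$$

*Lower bounds.* The first model has $b=0$, $\alpha=1$ and $\mu=1$. Thus $\theta=0$, $\rho=1$, $p=e^{-T}$, and a survivor's path has law $\mathbb W$.

Choose a smooth, compactly supported $\chi$ with $\int\chi=0$, $\chi(0)\ne0$ and $\chi''(0)\ne0$. The second model has the same $\rho$ and $p$, and parameter $\theta_1=(0,g_1)$, where
$$g_1(z)=\delta\varepsilon^{\beta+2}\chi\{(z-x)/\varepsilon\}.$$
For fixed $r>0$, the transition density of $P_r$ is bounded. Therefore
$$\sup_z|\Psi_{\theta_1}(r,z)|=\sup_z|\log P_re^{g_1}(z)|=O(\|g_1\|_1)=O(\varepsilon^{\beta+3}).$$
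By (3), the constant of the second model is $1+O(\varepsilon^{\beta+3})$. By (4), that model belongs to $\mathcal C(\beta,Q)$ for a small fixed $\delta>0$ and all large $n$.

By (2) and (4), the values of $\log S_x(t)$ and $\alpha(x)$ in the two models differ, respectively, by
$$\delta|\chi(0)|\,\varepsilon^{\beta+2}\{1+o(1)\}\qquad\text{and}\qquad\tfrac12\delta|\chi''(0)|\,\varepsilon^{\beta}\{1+o(1)\}.$$
By Proposition 2, Jensen's inequality and $\int g_1=0$, the Kullback–Leibler divergence of the first sample law from the second is
$$n\,\mathbb W\big[\Psi_{\theta_1}\{T,X(0)\}-g_1\{X(T)\}\big]=n\int\log P_Te^{g_1}\le n\log\int e^{g_1}\le Cn\|g_1\|_2^2\le C\delta^2.$$
Every test between the two models thus has maximal error probability at least $e^{-C\delta^2}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the model whose value of $\psi$ is nearer to $\tilde\psi$. Both lower bounds follow. □

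### A.6. Proof of Theorem 3

Lemmas A1 and A3 and inequality (A2) give
$$|(\hat I-I)(u_1,u_2)|\le C(\|\hat\theta-\theta\|_*+\kappa_n)\|u_1\|\|u_2\|=o_P(1)\|u_1\|\|u_2\|.$$
They also give $\|\hat w-w\|_\infty=o_P(1)$, so $\hat\tau\to\tau$ in probability.

The function $w$ is continuously differentiable. For $u\in\Theta_K$, replacing the empirical mean of $w\{\gamma-D\Psi_\theta[u](T,\cdot)\}$ by its expectation therefore causes an error of at most $CK\kappa_n\|u\|$. Since $K\kappa_n=o_P(1)$, we obtain, uniformly over $u\in\Theta_K$,
$$\max_{i,j\le1}\sup_{\mathcal D}|\partial_t^i\partial_x^j(\hat\Lambda-\Lambda)u|=o_P(1)\|u\|.$$

Define the $I$-self-adjoint operator $B$ on $\Theta_K$ by $\hat I(u_1,u_2)=I(Bu_1,u_2)$. Then $\|B-1\|=o_P(1)$. The conditional law of $\mathbb G^*$ does not depend on the choice of basis, so we may take $\hat e_j=B^{-1/2}e_j$. By (A9),
$$\|\hat\Lambda B^{-1/2}-\Lambda|_{\Theta_K}\|_{\mathrm{HS}}=o_P(1).$$
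Thus $\mathbb G^*$ differs from $\tau V_0+\sum_jV_j\Lambda e_j$ by a term whose conditional mean square in $\mathcal S$ is $o_P(1)$. Completing $(e_j)$ to an orthonormal basis of $\mathcal H$ couples the latter process with $\mathbb G$ at mean square distance $\|\Lambda(1-\Pi_K)\|_{\mathrm{HS}}^2$. This tends to zero by (A10), which proves conditional weak convergence in probability.

Next we show that $\mathbb G$ is not identically zero. Take $u=(0,\gamma)$ with $\gamma$ nonconstant. Then
$$D\Psi_\theta[u](t,x)=E[\gamma\{X_i(t)\}\mid X_i(0)=x,\ T_i>t],$$
where the expectation is in the original population. This function is bounded and analytic in $t>0$, and tends to $\gamma(x)$ as $t\downarrow0$. If $\Lambda u$ vanished on $\mathcal D$, the function would be affine in $t$, and hence equal to $\gamma(x)$ for all $t$. This is impossible at a maximizer $x$ of $\gamma$, because the conditional law of $X_i(t)$ has full support.

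The supremum norm of a nonzero centred Gaussian process with continuous paths on a compact set has a continuous distribution function (Gaenssler et al., 2007). Weak convergence therefore implies convergence in Kolmogorov distance. Combined with Theorem 1, this gives the coverage statement. □
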